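# Simultaneous covariance estimation for empirical functionals of inhomogeneous spatial point processes: consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariances of sums over a second-order intensity reweighted stationary point process with a bounded parametric intensity, observed in a window of volume $N$ in $\mathbb R^d$. Kernel estimators are known to be mean square consistent when the summed functions are given in advance. We construct an estimator that is mean square consistent for all bounded functions simultaneously, on windows of any shape. It requires integrable correlations up to order four and a mean square consistent estimate of a Lipschitz intensity parameter. We then determine the minimax rate of simultaneous estimation, for regular windows, smooth parametric models and root-$N$ parameter estimates. If the pair correlation is sufficiently smooth with decay of order $\beta$, and cumulant densities are integrable up to order $m\ge4$, the rate is
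$$N^{-\beta/(2\beta+d+d/\lfloor m/4\rfloor)}.$$
For $m\le3$ no estimator is uniformly consistent. The lower bounds hold for Cox processes with known intensity and bounded driving field.

*Keywords:* Point processes; Covariance estimation; Cumulants; Minimax rates; Limited independence

## 1. Introduction

Standard errors for a fitted intensity are computed from the covariances of statistics
$$\sum_{u\in\mathbf X_W}f(u)\quad\text{and}\quad\sum_{u\in\mathbf X_W}h(u),\tag{1}$$
where $\mathbf X_W$ is a point process observed in $W\subset\mathbb R^d$. These covariances reflect clustering and inhibition, which one would prefer not to model. Resampling avoids such a model (Guan and Loh, 2007; Biscio and Waagepetersen, 2019), as does the kernel estimator of Heinrich and Prokešová (2010) for stationary processes. Coeurjolly and Guan (2014) carried the kernel method over to parametric intensities. They proved mean squared consistency for a given pair of parametric functions $f,h$.

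Often the functions are not given in advance. Covariates are selected from long lists, and quasi-likelihood weights are themselves computed from the covariance structure (Guan et al., 2015). One then needs a single estimate that is accurate for every $f$ and $h$, so that the supremum over functions lies inside the expectation. We strengthen the theorem of Coeurjolly and Guan in two ways.

First, we prove mean squared consistency in this simultaneous sense. For a bounded intensity with a consistently estimated Lipschitz parameter, integrable correlations up to order four suffice, whatever the shape of the window.

Second, we find the optimal rate under the smoothness, decay and window conditions of Section 3.2. Let $N=|W|$, let the cumulant densities be integrable up to order $m\ge4$, and put $k=\lfloor m/4\rfloor$. For the least favourable family of $p$ bounded pairs, the minimax error is of order
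$$\min\Big\{(p^{1/k}/N)^{\beta/(2\beta+d)},\ N^{-\beta/(2\beta+d+d/k)}\Big\}.$$
The second term is the minimax error over all functions. Simultaneous estimation therefore costs a power of $N$, and this power changes only when $m$ reaches a multiple of four.

The closest rate results for point processes concern one frequency at a time. For stationary processes with four integrable cumulants and a $\beta$-Hölder structure factor, Mastrilli (2025) proved the lower bound $N^{-\beta/(2\beta+d)}$ and attained it for $\beta\le2$. Ding et al. (2025) gave pointwise rates for pseudo-spectra of inhomogeneous processes. For stationary time series, Wu and Pourahmadi (2009) and Jentsch and Politis (2015) obtained operator norm upper bounds analogous to our case $k=1$. Xiao and Wu (2012) improved such bounds under physical dependence conditions, and for Gaussian series uniformity costs only a logarithm (Cai et al., 2013). Our lower bound shows that, for point processes with finitely many cumulants controlled, every estimator suffers a polynomial loss. Heavy tails play no part in this.

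Section 2 fixes notation. Section 3 presents the estimators and the results. Proofs are in the appendices.

## 2. Background and notation

Let $\mathbf X$ be a simple point process on $\mathbb R^d$, identified with its counting measure, with product densities $\rho^{(l)}$ (Daley and Vere-Jones, 2003). Its cumulant densities $Q_l$ are defined by
$$\rho^{(l)}(u_1,\dots,u_l)=\sum_\pi\prod_{b\in\pi}Q_{|b|}(u_b),$$
where $\pi$ runs over the partitions of $\{1,\dots,l\}$. The intensity is $\rho(u;\theta^\star)$, with $\theta^\star$ in a convex subset $\Theta$ of a Euclidean space. The process is second-order intensity reweighted stationary (SOIRWS) if
$$\rho^{(2)}(u,v)=\rho(u;\theta^\star)\rho(v;\theta^\star)\{1+\gamma(u-v)\}$$
for an even function $\gamma$. Thus $1+\gamma$ is the pair correlation function.

The window $W$ is a bounded Borel set of volume $N\ge1$. We write $|z|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q(\mathrm P)$ norm. The Fourier transform is $\mathcal Fa(\omega)=\int a(z)e^{-\mathrm i\omega\cdot z}dz$, and $\Gamma=\mathcal F\gamma$. Put
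$$\rho_\theta=\rho(\cdot;\theta)\mathbf 1_W,\qquad A^{f,h}_\theta(z)=\int(f\rho_\theta)(v+z)\,(h\rho_\theta)(v)\,dv,\qquad A_\theta=A_\theta^{1,1}.$$
Let $\hat\theta\in\Theta$ be an estimator and $\delta=\hat\theta-\theta^\star$. We drop the subscript $\theta^\star$ and replace the subscript $\hat\theta$ by a hat.

By Campbell's theorem, the covariance of the statistics (1), divided by $N$, is
$$c(f,h)=\frac1N\int fh\rho+\frac1N\int\gamma A^{f,h}
=\frac1N\int fh\rho+\frac1{(2\pi)^dN}\int\Gamma\,\mathcal F(f\rho)\,\overline{\mathcal F(h\rho)}.\tag{2}$$
For an estimator $\hat c$ and a family $\mathcal H$ of pairs of real functions, let
$$\Delta_{\mathcal H}(\hat c)=\sup_{(f,h)\in\mathcal H}|\hat c(f,h)-c(f,h)|.$$
We write $\Delta_\infty$ when $\mathcal H$ consists of all pairs with $|f|,|h|\le1$. We write $\Delta_2$ when it consists of all pairs with $\int_Wf^2\le N$ and $\int_Wh^2\le N$. Then $\Delta_\infty\le\Delta_2$, and $\Delta_2$ is the operator norm error for the covariance operator on $L^2(W)$.

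Our estimators use the residual measure $R_\theta(du)=\mathbf X_W(du)-\rho_\theta(u)du$ through
$$T_\theta(w)=\iint_{u\ne v}w(u,v)\,R_\theta(du)R_\theta(dv).$$
A function $w(z)$ of the lag is identified with the kernel $w(u-v)$. At the true parameter,
$$\mathrm ET(w)=\iint w(u,v)\gamma(u-v)\rho(u)\rho(v)\,du\,dv.\tag{3}$$
This centring of pair counts goes back to Landy and Szalay (1993). Normalising pair counts by $A_\theta$, as we do below, is the global reweighting of Shaw et al. (2021).

## 3. Estimators and asymptotic properties

Fix $M\ge1$ and an integer $m\ge2$, and put $k=\lfloor m/4\rfloor$. The basic assumptions are the following.

**(A1)** For all $u,\theta,\theta'$, we have $0\le\rho(u;\theta)\le M$ and $|\rho(u;\theta)-\rho(u;\theta')|\le M\|\theta-\theta'\|$.

**(A2)** $\mathbf X$ is SOIRWS, $\int|\gamma|\le M$, and for $2\le l\le m$,
$$\operatorname*{ess\,sup}_{u_1}\int|Q_l(u_1,\dots,u_l)|\,du_2\cdots du_l\le M.$$

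With $m=4$, the last display is the usual condition for mean squared consistency of kernel estimators; see, for example, Ding et al. (2025, Assumption 4.4). The letter $C$ denotes positive constants that depend only on $d$, $\dim\Theta$ and the constants in the assumptions in force.

### 3.1. Simultaneous consistency

For an integer $r\ge1$, partition $[-r,r)^d$ into cubes $U$ of side $1/r$. On each cube set
$$\hat\gamma=\hat T(\mathbf 1_U)\Big/\int_U\hat A .$$
Set $\hat\gamma=0$ where the denominator vanishes and outside $[-r,r)^d$. The binned estimator is
$$\hat c^{B}(f,h)=\frac1N\int fh\hat\rho+\frac1N\int\hat\gamma\hat A^{f,h}.$$
Let $\bar\gamma_r$ equal the average of $\gamma$ on each $U$, and zero elsewhere.

**Theorem 1.** *Assume (A1) and (A2) with $m=4$, and let $r^d\le N$. Then*
$$\|\Delta_\infty(\hat c^B)\|_2\le C\Big\{\int|\gamma-\bar\gamma_r|+r^{5d/2}N^{-1/2}+r^d\|\delta\|_2\Big\}.\tag{4}$$
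*If $A_\theta\ge N/M$ on $[-r,r]^d$ for all $\theta$, the same bound holds for $\Delta_2$.*

*In particular, fix the process and take any sequence of windows with $N\to\infty$ and $\|\delta\|_2\to0$. If $r\to\infty$ so slowly that the last two terms in (4) tend to zero, then*
$$\mathrm E\sup_{|f|,|h|\le1}\{\hat c^B(f,h)-c(f,h)\}^2\to0.$$

The choice $r=\lceil\log N\rceil$ works whenever $\|\delta\|_2$ decays polynomially.

Consistency for the target of Coeurjolly and Guan (2014) follows. Suppose that $f_\theta,h_\theta$ are bounded and Lipschitz in $\theta$, uniformly in $u$. By (2), $\hat c^B(f_{\hat\theta},h_{\hat\theta})$ differs from $c(f_{\theta^\star},h_{\theta^\star})$ by at most a constant times $\Delta_\infty(\hat c^B)+\|\delta\|$. More generally, $f$ and $h$ may be chosen from the data in any way. The quantity estimated is then the form (2) evaluated at the chosen functions.

### 3.2. Rates of convergence

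Fix $\beta>0$ and an integer $s>\beta/(k+1)$.

**(A3)** The weak derivatives of $\gamma$ satisfy $\sum_{|\nu|_1\le s}\int(1+|z|)^\beta|\partial^\nu\gamma(z)|\,dz\le M$, where $|\nu|_1$ is the order of the multi-index $\nu$.

Let $\mathcal P_m$ be the set of laws that satisfy (A2) and (A3) and have intensity $\rho(\cdot;\theta^\star)$ for some $\theta^\star\in\Theta$.

**(A4)** For some $M'$, the gradient $\nabla_\theta\rho(u;\theta)$ is bounded by $M'$ and $M'$-Lipschitz in $\theta$, and $\mathrm E\|\delta\|^4\le M'N^{-2}$ under every law in $\mathcal P_m$.

**(A5)** $W\subset[-n,n]^d$ with $n=(MN)^{1/d}$, and $A_\theta(z)\ge N/M$ for all $\theta$ and all $|z|\le N^{1/(2\beta+d)}$.

As an example, take a log-linear intensity with bounded covariate vector $x(u)$ and compact $\Theta$. Suppose that $N^{-1}\int_Wxx^\top$ is uniformly positive definite. By strong concavity, the Poisson likelihood estimator satisfies $\|\delta\|\le\text{const}\cdot N^{-1}\|\int x\,dR\|$. Lemma 1 below then gives (A4) for $m\ge4$. In this model (A5) holds, with a suitable $M$, for large dilates of any bounded set of positive volume.

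For $k\ge1$ and integers $p\ge1$, define
$$\varepsilon_N=N^{-\beta/(2\beta+d+d/k)},\qquad
\varepsilon_{N,p}=\min\big\{(p^{1/k}/N)^{\beta/(2\beta+d)},\ \varepsilon_N\big\},\qquad r_0=\varepsilon_N^{-1/\beta}.$$
For $k=0$ put $\varepsilon_{N,p}=1$.

Let $\kappa:\mathbb R^d\to[0,1]$ be smooth and even, equal to one on $[-\frac12,\frac12]^d$ and zero outside $[-1,1]^d$. This is a flat-top kernel in the sense of Politis and Romano (1995).

The *spectral estimator* uses a bandwidth that decreases with the frequency. Let $r_l=2^{-ls/\beta}r_0$, and let $l^*$ be the largest $l$ with $r_l\ge1$. Put $S_0=\{|\omega|\le1\}$ and $S_l=\{2^{l-1}<|\omega|\le2^l\}$ for $l\ge1$. For $\omega\in S_l$ with $l\le l^*$, let $\hat\Gamma(\omega)$ be
$$\hat T\Big(z\mapsto\frac{\kappa(z/r_l)\cos(\omega\cdot z)}{\hat A(z)}\Big),$$
truncated to $[-M,M]$. Put $\hat\Gamma=0$ elsewhere. The estimator $\hat c^S$ is the last expression in (2) with $\hat\rho,\hat\Gamma$ in place of $\rho,\Gamma$.

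For a family of $p\le r_0^d$ pairs we use a centred variant of the *kernel estimator* of Coeurjolly and Guan. With $r=(N/p^{1/k})^{1/(2\beta+d)}$, let $\hat c^K(f,h)$ be
$$\frac1N\int fh\hat\rho+\frac1N\hat T\big((u,v)\mapsto\kappa\{(u-v)/r\}f(u)h(v)\big),$$
truncated to $[-2M^3,2M^3]$.

**Theorem 2.** *Let $m\ge4$ and assume (A1), (A4) and (A5).*

*(i) We have $\sup_{\mathcal P_m}\mathrm E\Delta_2(\hat c^S)^2\le C\varepsilon_N^2$.*

*(ii) For every family $\mathcal H$ of $p\le r_0^d$ pairs of functions bounded by one, $\sup_{\mathcal P_m}\mathrm E\Delta_{\mathcal H}(\hat c^K)^2\le C\varepsilon_{N,p}^2$.*

For $p>r_0^d$ we have $\varepsilon_{N,p}=\varepsilon_N$, so (i) covers the larger families.

The estimator in (i) can be made positive semidefinite by taking the positive part of its operator. This at most doubles $\Delta_2$, because the negative part has norm at most $\Delta_2$.

### 3.3. Optimality

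**Theorem 3.** *Let $m\ge2$ and assume (A1) and (A5). There are constants $C,N_0$, depending only on $d,m,\beta,s,M$, with the following property. For every $N\ge N_0$, $p\ge1$ and $\theta^\star\in\Theta$, there is a family $\mathcal H$ of at most $p$ pairs $(f,f)$, each $f$ of the form $\cos(\omega\cdot u)$ or $\sin(\omega\cdot u)$, such that*
$$\inf_{\hat c}\ \sup_{\mathcal P_m}\ \mathrm E\Delta_{\mathcal H}(\hat c)^2\ge C^{-1}\varepsilon_{N,p}^2.$$
*The infimum is over all estimators based on $\mathbf X_W$. The bound persists if $\theta^\star$ is known and the supremum is restricted to Cox processes whose driving intensity is at most $2\rho(\cdot;\theta^\star)$.*

Combining Theorems 2 and 3 gives the minimax risk.

**Corollary 1.** *Under (A1), (A4) and (A5), for $m\ge4$ and $N\ge N_0$,*
$$\inf_{\hat c}\sup_{\mathcal P_m}\mathrm E\Delta_\infty(\hat c)^2\ \asymp\ \inf_{\hat c}\sup_{\mathcal P_m}\mathrm E\Delta_2(\hat c)^2\ \asymp\ N^{-2\beta/(2\beta+d+d/\lfloor m/4\rfloor)}.$$
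*For $m\in\{2,3\}$, under (A1) and (A5), both risks stay bounded away from zero.*

In the plane with $\beta=2$, one covariance can be estimated at rate $N^{-1/3}$. The best simultaneous rate is $N^{-1/4}$ for $4\le m\le7$, and $N^{-2/7}$ for $8\le m\le11$.

The estimators in Theorem 2 use the values of $\beta,s,m$ and $M$. We do not address adaptation to these values.

## Appendix A. Moment bounds

Let $\mathcal K_r$ be the set of Borel kernels $w$ with $|w(u,v)|\le\mathbf 1(|u-v|\le r)$.

**Lemma 1.** *Assume (A1) and (A2) with $m\ge4$, and let $1\le r\le N^{1/d}$. For $|a|\le1$ and $w\in\mathcal K_r$,*
$$\Big\|\int a\,dR\Big\|_{4k}\le CN^{1/2},\qquad|\mathrm ET(w)|\le CN,\qquad\|T(w)-\mathrm ET(w)\|_{2k}\le C(Nr^d)^{1/2}.$$

*Proof.* The second bound follows from (3).

Let $\mathsf K_l$ be the ordinary cumulant measure of order $l$ of $\mathbf X_W$. It is a sum over partitions $\pi$ of $\{1,\dots,l\}$. The term for $\pi$ has density $Q_{|\pi|}$ on the diagonal where coordinates in the same block coincide. Hence, for $l\le m$, each one-coordinate marginal of $|\mathsf K_l|$ is at most $C$ times Lebesgue measure on $W$. Since $R$ is centred,
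$$\mathrm ER^{\otimes l}=\sum_\pi\bigotimes_{b\in\pi}\mathsf K_{|b|},$$
where $\pi$ now runs over partitions without singletons. For $l=4k$ there are at most $2k$ blocks, each of total variation at most $CN$. This gives the first bound.

For the third bound, set $w=0$ on the diagonal and expand $\mathrm E\{T(w)-\mathrm ET(w)\}^{2k}$. We obtain a sum of integrals of $\prod_{i=1}^{2k}w(u_{2i-1},u_{2i})$, indexed by partitions of $\{1,\dots,4k\}$ without singletons. By inclusion–exclusion, centring removes exactly the partitions in which some $\{2i-1,2i\}$ is a block.

Given a remaining partition, form the multigraph whose vertices are its blocks and whose edges are the $2k$ pairs $\{2i-1,2i\}$. The integral factorises over connected components. Consider a component with $e$ edges. Then $e\ge2$, and the component has at most $e$ vertices because all degrees are at least two.

Bound $|w|$ by one off a spanning tree and integrate out the leaves successively. Each leaf contributes at most $Cr^d$, and the root at most $CN$. The component is therefore bounded by
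$$CNr^{d(e-1)}\le C(Nr^d)^{e/2},$$
where we used $r^d\le N$ and $e\ge2$. The product over components is at most $C(Nr^d)^k$. ∎

**Lemma 2.** *Let $m\ge4$ and assume (A1)–(A5). Let $1\le r\le N^{1/(2\beta+d)}$ and $0<\eta\le1$. Consider either of the following cases.*

*(a) $\mathcal W\subset\mathcal K_r$ has at most $p$ elements, and $b_\theta=1$.*

*(b) $\mathcal W=\{\kappa(z/r)\cos(\omega\cdot z):|\omega|\le\Omega\}$ with $\Omega\ge1$, $p=(\Omega r)^d$, and $b_\theta=N/A_\theta$ on $[-r,r]^d$.*

*Then*
$$\frac1N\Big\|\mathbf 1(\|\delta\|\le\eta)\sup_{w\in\mathcal W}\big|\hat T(w\hat b)-\mathrm ET(wb)\big|\Big\|_2\le C\big\{p^{1/(2k)}(r^d/N)^{1/2}+\eta^2r^d\big\}.$$

*Proof.* Let $L(w)$ be the integral of $w$ against a random finite signed measure on $W^2$. We claim that, for $q\in\{2k,4k\}$,
$$\Big\|\sup_{w\in\mathcal W}|L(w)|\Big\|_q\le Cp^{1/q}\sup_{w\in\mathcal K_r}\|L(w)\|_q.\tag{5}$$
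In case (a), bound the maximum of the $q$th powers by their sum.

In case (b), write $F(\omega)$ for the value of $L$ at frequency $\omega$, and cover $\{|\omega|\le\Omega\}$ by at most $Cp$ cubes of side $1/r$. On such a cube $V$, the fundamental theorem of calculus in each coordinate and Jensen's inequality give
$$\sup_V|F|^q\le C\sum_{\nu\in\{0,1\}^d}r^d\int_V|r^{-|\nu|_1}\partial^\nu F|^q.$$
Each $r^{-|\nu|_1}\partial^\nu F(\omega)$ equals $L(w')$ for some $w'\in\mathcal K_r$. Summing over cubes and taking expectations proves (5).

By (A1), (A4) and (A5), both $\rho_\theta$ and $b_\theta$ are bounded and have bounded Lipschitz gradients in $\theta$. Denote gradients at $\theta^\star$ by a dot. Taylor's formula gives, uniformly in $w\in\mathcal K_r$,
$$\hat T(w\hat b)=T(wb)+\delta\cdot T(w\dot b)-\delta\cdot\int a_w\,dR+O(\|\delta\|^2H).$$
Here
$$a_w(u)=\int\{(wb)(u,v)+(wb)(v,u)\}\dot\rho(v)\,dv,\qquad\|a_w(u)\|\le Cr^d,$$
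and $H$ is the mass of $\{0<|u-v|\le r\}$ under $(\mathbf X_W+\mathbf 1_Wdu)^{\otimes2}$. Writing $\mathbf X_W=R+\rho\,du$ and applying Lemma 1 gives $\|H\|_2\le CNr^d$.

We now work on $\{\|\delta\|\le\eta\}$ and bound the $L^2$ norm of the supremum of each term.

- By (5) and Lemma 1, the terms $T(wb)-\mathrm ET(wb)$ and $\delta\cdot\{T(w\dot b)-\mathrm ET(w\dot b)\}$ contribute at most $Cp^{1/(2k)}(Nr^d)^{1/2}$.
- The term $\delta\cdot\mathrm ET(w\dot b)$ contributes at most $CN\|\delta\|_2\le CN^{1/2}$.
- By Hölder's inequality, (5) and Lemma 1, the term with $a_w$ contributes at most $C\|\delta\|_4\,p^{1/(4k)}r^dN^{1/2}\le Cp^{1/(4k)}r^d$.
- The remainder contributes at most $C\eta^2Nr^d$.

Since $1\le r^d\le N$, the second and third contributions are dominated by the first. ∎

## Appendix B. Proof of Theorem 1

Let $\tilde c$ be the form (2) with $\hat\rho$ in place of $\rho$ and with the true $\gamma$. Young's inequality and (A1) give
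$$\Delta_2(\tilde c)\le C\|\delta\|.\tag{6}$$
For $|f|,|h|\le1$ we have $|\hat A^{f,h}|\le\hat A$. Hence
$$\Delta_\infty(\hat c^B)\le C\|\delta\|+J,\qquad J=\frac1N\int|\hat\gamma-\gamma|\hat A.$$
By the definition of $\hat\gamma$,
$$\int|\hat\gamma-\bar\gamma_r|\hat A\le\sum_U\Big|\hat T(\mathbf 1_U)-\int_U\bar\gamma_r\hat A\Big|.$$
Also $\hat A\le M^2N$, $|\hat A-A|\le CN\|\delta\|$ and $\mathrm ET(\mathbf 1_U)=\int_U\gamma A$. Therefore
$$J\le C\int|\gamma-\bar\gamma_r|+C\|\delta\|+\frac1N\sum_U|T(\mathbf 1_U)-\mathrm ET(\mathbf 1_U)|+\frac1N\sum_U|\hat T(\mathbf 1_U)-T(\mathbf 1_U)|.$$

There are $(2r^2)^d$ cubes, so Lemma 1 bounds the $L^2$ norm of the third term by $Cr^{5d/2}N^{-1/2}$.

Expanding $\hat R=R-(\hat\rho-\rho)du$ bounds the fourth term by
$$Cr^d\min(1,\|\delta\|)\{1+|R(W)|/N\}.$$
By Lemma 1 its $L^2$ norm is at most $Cr^d(\|\delta\|_2+N^{-1/2})$. This proves (4).

For the pairs defining $\Delta_2$, the Cauchy–Schwarz inequality gives $|\hat A^{f,h}|\le M^2N$. Thus $\Delta_2(\hat c^B)\le C\|\delta\|+M^2\int|\hat\gamma-\gamma|$. Under the additional condition on $A_\theta$, the last integral is at most $MJ+\int|\gamma-\bar\gamma_r|$.

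Finally, $\gamma\mapsto\bar\gamma_r$ is a contraction of $L^1$, and $\bar\gamma_r\to\gamma$ in $L^1$ when $\gamma$ is continuous with compact support. The convergence therefore holds for every integrable $\gamma$. ∎

## Appendix C. Proof of Theorem 2

(i) At $\theta^\star$ and before truncation, the statistic defining $\hat\Gamma(\omega)$ on $S_l$ has mean $\mathcal F\{\kappa(\cdot/r_l)\gamma\}(\omega)$. Integration by parts, Leibniz's rule and (A3) give, for $\omega\in S_l$,
$$\big|\mathcal F[\{1-\kappa(\cdot/r_l)\}\gamma](\omega)\big|\le C2^{-ls}\sum_{|\nu|_1\le s}\int_{|z|\ge r_l/2}|\partial^\nu\gamma|\le C2^{-ls}r_l^{-\beta}=C\varepsilon_N.$$
For $|\omega|>2^{l^*}$ we likewise have $|\Gamma(\omega)|\le C2^{-l^*s}\le C\varepsilon_N$, because $r_{l^*+1}<1$.

Apply Lemma 2(b) to each shell, with $r=r_l$, $\Omega=2^l$ and $\eta=(Nr_0^d)^{-1/4}$. The main term of its bound is
$$(2^lr_l)^{d/(2k)}(r_l^d/N)^{1/2}=2^{-l\vartheta}\varepsilon_N,\qquad\vartheta=\frac d{2k}\Big\{\frac{s(k+1)}\beta-1\Big\}>0.$$
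These terms sum to at most $C\varepsilon_N$. The other terms satisfy $\eta^2\sum_lr_l^d\le C(r_0^d/N)^{1/2}\le C\varepsilon_N$.

Since $|\Gamma|\le M$, truncation does not increase the error, and it keeps the error below $2M$. By (A4),
$$\mathrm P(\|\delta\|>\eta)\le M'r_0^d/N\le M'\varepsilon_N^2.$$
Hence $\|\sup_\omega|\hat\Gamma-\Gamma|\|_2\le C\varepsilon_N$. Plancherel's theorem and (6) give
$$\Delta_2(\hat c^S)\le C\|\delta\|+M^2\sup_\omega|\hat\Gamma-\Gamma|,$$
and (i) follows.

(ii) At $\theta^\star$ and before truncation, the bias is at most $M^2\int_{|z|>r/2}|\gamma|\le Cr^{-\beta}$, by (3). The single integral has error at most $M\|\delta\|$.

Apply Lemma 2(a) with $\eta=(Nr^d)^{-1/4}$. Its bound is of order
$$p^{1/(2k)}(r^d/N)^{1/2}=r^{-\beta}=\varepsilon_{N,p}.$$
Finally, $|c(f,h)|\le2M^3$ and $\mathrm P(\|\delta\|>\eta)\le M'r^d/N\le M'r^{-2\beta}$. Truncation therefore handles the exceptional event as in (i). ∎

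## Appendix D. Proof of Theorem 3

We construct a null process and $p$ alternatives, each with excess variance near one frequency. Under the null, rare fluctuations that are coherent across the window imitate the alternatives. These fluctuations leave all moments up to order $4k+3$ unchanged.

The use of a Cox process driven by the sine of a Gaussian field is borrowed from Mastrilli (2025).

### D.1. Signs with limited independence

The following lemma uses the duality and hypercontractivity argument of O'Donnell and Zhao (2018).

**Lemma 3.** *Let $\mu$ be the law of $D$ independent signs with mean $\alpha\in(0,1]$. There is a law $\mu_0$ on $\{-1,1\}^D$ under which any $2k+1$ or fewer coordinates are independent and uniform, and such that*
$$\mu\le4e^{2k+1}\max(1,D\alpha^2)^k\,\mu_0.$$

*Proof.* Densities and norms refer to the uniform law. Let
$$\ell(x)=\tfrac12\Big\{\prod_i(1+\alpha x_i)+\prod_i(1-\alpha x_i)\Big\},$$
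and let $\ell_0$ be the sum of its monomials of degrees $1,\dots,2k+1$. Only even degrees occur, so
$$\|\ell_0\|_2^2=\sum_{l=1}^k\binom D{2l}\alpha^{4l}\le\max(1,D\alpha^2)^{2k}.$$

Every polynomial $g$ of degree at most $2k+1$ on the cube satisfies $\|g\|_2\le e^{2k+1}\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). For such $g$ we therefore have $|\mathrm E(g\ell_0)|\le t\|g\|_1$, where $t=e^{2k+1}\max(1,D\alpha^2)^k$.

By the Hahn–Banach theorem, there is a function $\chi$ with $|\chi|\le t$ that has the same coefficients as $\ell_0$ in degrees $0,\dots,2k+1$. Let $\mu_0$ have density $(\ell+t-\chi)/(1+t)$. This density has mean one, and its coefficients of degrees $1,\dots,2k+1$ vanish. It is at least $\ell/(2t)$, while the density of $\mu$ is at most $2\ell$. ∎

### D.2. A periodic field

If $k\ge1$, replace $p$ by $\min(p,\lceil r_0^d\rceil)$. If $k=0$, take $p=1$. Neither change affects $\varepsilon_{N,p}$.

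Let $K\ge3$ be a large constant, fixed below, and let $r$ be the smallest odd integer with $r\ge K\varepsilon_{N,p}^{-1/\beta}$. Put $B=r^d$ and $\alpha=r^{-\beta}$. Then
$$\alpha\ge(3K)^{-\beta}\varepsilon_{N,p},\qquad p\le2K^{-d}B,\qquad(N\alpha^2/B)^k\le p,\qquad r\le3KN^{1/(2\beta+d)}.\tag{7}$$
The constants $C$ in D.2–D.4 do not depend on $K$. We take $N$ large enough that $r\le n$.

Let $\mathbb T=(\mathbb Z/r\mathbb Z)^d$, with representatives $|j|<r/2$. Let $\mathcal J$ contain one element of each nonzero pair $\{j,-j\}$, and put $\omega_j=2\pi j/r$. For large $K$, (7) allows us to choose $\mathcal J'\subset\mathcal J$ with $p$ elements, all satisfying $|\omega_j|\le1/2$.

Given $\zeta_0\in\mathbb R$ and $\zeta_j\in\mathbb R^2$, define periodic fields on $\mathbb Z^d$ by
$$Y(a)=B^{-1/2}\Big\{\zeta_0+\sqrt2\sum_{j\in\mathcal J}\zeta_j\cdot\big(\cos(\omega_j\cdot a),\sin(\omega_j\cdot a)\big)\Big\},\qquad Z(a)=\sin Y(a).\tag{8}$$

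Let $\mathcal N_v$ be the centred normal law on $\mathbb R^2$ with covariance $vI_2$, and let $q=m+\lceil\beta/d\rceil$. We claim that there are a constant $\lambda\in(0,1]$, depending only on $q$, and a radial function $\psi$ with $|\psi|\le1$, such that
$$(1+\alpha\psi)\mathcal N_1\ \text{ and }\ \mathcal N_{1+\lambda\alpha}\ \text{ have the same moments of orders }0,\dots,2q.\tag{9}$$
By rotation invariance it suffices to match the integrals of $\|x\|^{2l}$ for $0\le l\le q$. These powers are linearly independent. So the map $\psi\mapsto(\int\|x\|^{2l}\psi\,d\mathcal N_1)_{l\le q}$, defined on bounded radial functions, is onto and has a bounded right inverse. The required value of this map is $O(\lambda)$, uniformly in $\alpha\le1$. Taking $\lambda$ small proves the claim. Note that $\int\psi\,d\mathcal N_1=0$.

Let $\Pi_0$ be the law of $Z$ when the coefficients in (8) are independent and standard normal. For $j\in\mathcal J'$, let $\Pi_j$ be its law when $\zeta_j$ instead has distribution $(1+\alpha\psi)\mathcal N_1$. These laws are stationary on $\mathbb T$ and invariant under $Z\mapsto-Z$. Denote their covariance functions by $v_0$ and $v_j$.

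**Lemma 4.** *Under each of these laws, for $2\le l\le m$,*
$$\sum_{a_2,\dots,a_l\in\mathbb T}|\operatorname{cum}\{Z(a_1),\dots,Z(a_l)\}|\le C.\tag{10}$$
*Moreover, $v_0(t)=e^{-1}\sinh(1)\mathbf 1(t=0)$ on $\mathbb T$, and*
$$v_j(t)-v_0(t)=\frac{2\lambda\alpha}{eB}\cos(\omega_j\cdot t)+E_j(t),\qquad\sum_{t\in\mathbb T}|E_j(t)|\le\frac{C\alpha}B.\tag{11}$$

*Proof.* A moment of $Z$ of order at most $m$ is a fixed linear combination of terms $\mathrm E\exp\{\mathrm i\sum_b\pm Y(a_b)\}$. The coefficient of $\zeta_j$ in the exponent is $O(B^{-1/2})$. By (9) and Taylor's formula, replacing the law of $\zeta_j$ by $\mathcal N_{1+\lambda\alpha}$ changes each such moment by at most $CB^{-q}\le C\alpha B^{-m}$. The same then holds for cumulants. These errors are absorbed in (10) and (11).

We may therefore suppose that $Y$ is Gaussian with covariance
$$G(t)=\mathbf 1(t=0)+2\lambda\alpha B^{-1}\cos(\omega_j\cdot t),$$
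the second term being absent under $\Pi_0$. In both cases $\sum_{t\in\mathbb T}|G(t)|\le3$.

For signs $e_1,\dots,e_l$, expanding the Gaussian characteristic function over graphs gives
$$\operatorname{cum}\big(e^{\mathrm ie_1Y(a_1)},\dots,e^{\mathrm ie_lY(a_l)}\big)=e^{-lG(0)/2}\sum_{\mathcal G}\prod_{\{b,b'\}\in\mathcal G}\big(e^{-e_be_{b'}G(a_b-a_{b'})}-1\big),$$
where $\mathcal G$ runs over the connected graphs on $\{1,\dots,l\}$. Each product is at most $C$ times the product of $|G|$ along a spanning tree. Summing over leaves proves (10).

The covariance of $Z$ is $e^{-G(0)}\sinh G(t)$. This gives $v_0$, and shows that $E_j(0)=O(\alpha/B)$ and $E_j(t)=O(\alpha/B^2)$ for $t\ne0$. ∎

### D.3. The point processes

Let $\phi$ be a tensor product of smooth Meyer scaling functions (Daubechies, 1992). It is a real even Schwartz function. Its transform takes values in $[0,1]$, equals one on $[-2\pi/3,2\pi/3]^d$ and vanishes outside $[-4\pi/3,4\pi/3]^d$. It also satisfies $\sum_{l\in\mathbb Z^d}\mathcal F\phi(\omega+2\pi l)^2=1$. With $\Phi=\phi*\phi$, Poisson summation gives
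$$\Phi(l)=\mathbf 1(l=0)\quad(l\in\mathbb Z^d),\qquad\sum_{i\in\mathbb Z^d}\phi(x-i/2)\phi(y-i/2)=2^d\Phi(x-y).\tag{12}$$

Let $I=\{i\in\mathbb Z^d:|i|\le4n/r\}$, so that $|I|\le CN/B$. Lemma 3 and (7) provide laws on $\{-1,1\}^I$ with
$$\mu\le Cp\,\mu_0.\tag{13}$$

We define signs $\tau_{ij}$ for $i\in\mathbb Z^d$ and $j\in\mathcal J$. The columns, indexed by $j$, are independent.

- Under $\mathrm P_0$, each column has law $\mu_0$ on $I$ and is extended by independent uniform signs outside $I$.
- Under $\mathrm P_j$, for $j\in\mathcal J'$, column $j$ consists of independent signs with mean $\alpha$. The other columns are as under $\mathrm P_0$.

Given these signs, draw independent $\zeta_{ij}\sim(1+\tau_{ij}\psi)\mathcal N_1$ and standard normal $\zeta_{i0}$. Let $Z_i$ be the field (8) built from row $i$. Under $\mathrm P_j$, including $j=0$, each $Z_i$ has law $\Pi_j$, and any $2k+1$ of the $Z_i$ are independent.

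Take further independent uniform signs $\epsilon_i$, and set
$$\xi(u)=\sigma\sum_{a,i\in\mathbb Z^d}\phi\Big(\frac{u-a}2\Big)\phi\Big(\frac ar-\frac i2\Big)\epsilon_iZ_i(a).\tag{14}$$
The absolute values of the terms sum to at most $C\sigma$, which is at most one for small $\sigma>0$. Let $\mathbf X$ be the Cox process on $\mathbb R^d$ driven by $\rho(u;\theta^\star)\{1+\xi(u)\}$. Its intensity is $\rho(\cdot;\theta^\star)$. We check that its law belongs to $\mathcal P_m$.

*Cumulants.* Expand a moment of $\xi$ of order $l\le m\le4k+3$. Because of the $\epsilon_i$, a term vanishes unless each index $i$ occurs an even number of times. The remaining terms involve at most $2k+1$ indices. So the moments and cumulants of $\xi$ up to order $m$ are the same as if the $\epsilon_iZ_i$ were independent with law $\Pi_j$.

Cumulants of independent fields add. For $2\le l\le m$, the integral of $|\operatorname{cum}\{\xi(u_1),\dots,\xi(u_l)\}|$ over $u_2,\dots,u_l$ is therefore at most
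$$C\sigma^l\sup_{a_1}\sum_i\sum_{a_2,\dots,a_l\in\mathbb Z^d}\prod_{b=1}^l\Big|\phi\Big(\frac{a_b}r-\frac i2\Big)\Big|\,|\operatorname{cum}\{Z(a_1),\dots,Z(a_l)\}|.$$
Sum $a_2,\dots,a_l$ within residue classes modulo $r$, using $\sup_x\sum_{t\in\mathbb Z^d}|\phi(x+t)|<\infty$. Then apply (10) and sum over $i$. The result is at most $C\sigma^l$.

The cumulant densities of a Cox process are the cumulants of its driving intensity. Hence the cumulant condition in (A2) holds for small $\sigma$.

*Pair correlation.* Applying the second identity in (12) twice shows that $\operatorname{Cov}\{\xi(u),\xi(u')\}=\gamma_j(u-u')$, where
$$\gamma_j(z)=4^d\sigma^2\sum_{t\in\mathbb Z^d}v_j(t)\,\Phi(t/r)\,\Phi\{(z-t)/2\}.\tag{15}$$
Thus the process is SOIRWS.

By the first identity in (12), $v_0(t)\Phi(t/r)$ vanishes for all $t\in\mathbb Z^d\setminus\{0\}$. By (11), $|v_j-v_0|\le C\alpha/B$. Consequently
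$$\sum_{t\in\mathbb Z^d}(1+|t|)^\beta|v_j(t)\Phi(t/r)|\le C+C\alpha r^\beta\le C.$$
Since $\Phi$ is a Schwartz function, the left side of (A3) is at most $C\sigma^2$.

Fix $\sigma$ small enough, depending only on $d,m,\beta,s,M$. All the laws constructed then belong to $\mathcal P_m$.

### D.4. Separation

Let $\Gamma_j=\mathcal F\gamma_j$, and let $c^{(j)}$ be the form (2) under $\mathrm P_j$. By (15),
$$(\Gamma_j-\Gamma_0)(\omega)=8^d\sigma^2\,\mathcal F\Phi(2\omega)\sum_{t\in\mathbb Z^d}(v_j-v_0)(t)\Phi(t/r)e^{-\mathrm i\omega\cdot t}.$$
The term $E_j$ in (11) contributes $O(\alpha/B)$ to the sum. By Poisson summation, the cosine term contributes
$$\frac{\lambda\alpha}e\sum_\pm\sum_{l\in\mathbb Z^d}\mathcal F\Phi\{r(\omega\pm\omega_j+2\pi l)\}.$$
Now $\mathcal F\Phi$ takes values in $[0,1]$ and equals one on $[-2,2]^d$. For $j\in\mathcal J'$ and all $\omega$, it follows that
$$(\Gamma_j-\Gamma_0)(\omega)\ge C^{-1}\alpha\,\mathbf 1(|\omega-\omega_j|\le1/r)-C\alpha/B.\tag{16}$$

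Next we bound the low-frequency mass of $\rho$ from below. Let $F(z)=\prod_{l=1}^d\{\sin(z_l/2)/(z_l/2)\}^2$. This function is nonnegative and is bounded away from zero on $[-1,1]^d$. Its transform satisfies $0\le\mathcal FF\le(2\pi)^d\mathbf 1_{[-1,1]^d}$.

Cover $W$ by at most $CN/B$ disjoint cubes $V$ of side $r$. By (A5), $\int\rho\ge A(0)/M\ge N/M^2$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$B\int_{|\omega|\le1/r}|\mathcal F\rho|^2\ge\iint F\Big(\frac{u-v}r\Big)\rho(u)\rho(v)\,du\,dv\ge C^{-1}\sum_V\Big(\int_V\rho\Big)^2\ge C^{-1}NB.\tag{17}$$

Sum over the two functions $f(u)=\cos(\omega_j\cdot u)$ and $f(u)=\sin(\omega_j\cdot u)$. From (16), (17) and $\int|\mathcal F\rho|^2\le CN$, we obtain
$$\sum_f(c^{(j)}-c^{(0)})(f,f)=\frac1{(2\pi)^dN}\int(\Gamma_j-\Gamma_0)(\omega)\,|\mathcal F\rho(\omega-\omega_j)|^2d\omega\ge C^{-1}\alpha-C\alpha/B.$$
Since $B\ge K^d$, we can fix $K$ so large that the negative term is at most half the positive one.

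For each $j\in\mathcal J'$, let $f_j$ be the function with the larger contribution, and let $\mathcal H=\{(f_j,f_j):j\in\mathcal J'\}$. There is then a constant $a_0>0$ such that
$$\max_{\mathcal H}|c^{(j)}-c^{(0)}|\ge2a_0\alpha\qquad(j\in\mathcal J').\tag{18}$$

### D.5. The testing bound

Let $\bar{\mathrm P}=p^{-1}\sum_{j\in\mathcal J'}\mathrm P_j$. On the finite array $\tau_I=(\tau_{ij})_{i\in I,j\in\mathcal J}$, the likelihood ratio of $\bar{\mathrm P}$ to $\mathrm P_0$ is $L=p^{-1}\sum_{j\in\mathcal J'}L_j$. Here $L_j$ is $d\mu/d\mu_0$ evaluated at column $j$.

Under $\mathrm P_0$ the $L_j$ are independent with mean one, and $0\le L_j\le Cp$ by (13). Hence $\mathrm E_0L^2\le C$. By the Cauchy–Schwarz inequality,
$$\mathrm E_0\min(1,L)\ge\mathrm E_0\frac L{1+L}\ge\frac{(\mathrm E_0L)^2}{\mathrm E_0\{L(1+L)\}}\ge a_1\tag{19}$$
for a constant $a_1>0$.

Let $\xi^I$ be the sum (14) restricted to $i\in I$, and let $\mathbf X^I$ be the corresponding Cox process. The conditional law of $\mathbf X^I$ given $\tau_I$ is the same under every hypothesis. By (19), every test of $\mathrm P_0$ against $\bar{\mathrm P}$ based on $\mathbf X^I_W$ has error probabilities summing to at least $a_1$.

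For $u\in W$ and $i\notin I$, we have $|u/r-i/2|\ge|i|/4$. The rapid decay of $\phi$ gives, for each $t>d$,
$$|\xi(u)-\xi^I(u)|\le C_t\sum_{i\notin I}(1+|u/r-i/2|)^{-t}\le C_t(n/r)^{d-t}.$$
By (7), $n/r$ grows at least as a fixed positive power of $N$. Taking $t$ large makes the last bound $o(1/N)$, uniformly in $p$.

Two Poisson processes can be coupled so that they differ with probability at most the $L^1$ distance between their intensities. Thus, under every hypothesis, $\mathbf X_W$ and $\mathbf X_W^I$ can be coupled to agree with probability $1-o(1)$. For $N\ge N_0$, every event $\mathcal E$ determined by $\mathbf X_W$ therefore satisfies
$$\mathrm P_0(\mathcal E)+\bar{\mathrm P}(\mathcal E^c)\ge a_1/2.$$

Given an estimator $\hat c$, take $\mathcal E=\{\max_{\mathcal H}|\hat c-c^{(0)}|\ge a_0\alpha\}$. On $\mathcal E$ the loss under $\mathrm P_0$ is at least $a_0\alpha$. On $\mathcal E^c$ the same is true under every alternative, by (18). Hence
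$$\max_{j\in\{0\}\cup\mathcal J'}\mathrm E_j\Delta_{\mathcal H}(\hat c)^2\ge a_1a_0^2\alpha^2/4.$$
The first inequality in (7) completes the proof. ∎
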